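# Preservation of the TF-IDF Geometry in Clashing: A Proof by Counting Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main guarantee for *clashing*, the text stream classifier of Ñanculef, Flaounas and Cristianini. The guarantee says that an online hashed representation of a document approximately preserves the norm of its exact TF-IDF vector.

The original argument combines a sparse Johnson-Lindenstrauss theorem, the count-min theorem and a perturbation analysis. Ours is one union bound. At the prescribed dimension, the hash function is likely to be injective on the vocabulary, and the norm is then preserved exactly. This proves the full statement with fewer hypotheses and higher confidence.

Separately, we bound the error at dimensions where words do collide, and we correct the accompanying bound on classification error.

*Keywords:* Text Classification, Data Streams, Feature Hashing, Universal Hashing

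## 1. INTRODUCTION

A system that reads an unbounded stream of text with fixed memory cannot keep a dictionary of all the words it has seen. This prevents the exact computation of TF-IDF, which needs one counter per word. Ñanculef, Flaounas and Cristianini (2016), henceforth NFC, hash the words into $m$ buckets and compute both TF and IDF at the level of buckets.

Their main theoretical result (NFC, Proposition 1) states that this procedure approximately preserves TF-IDF norms when $m$ is large enough. In this paper, we prove it directly from the definition of a universal hash family.

*1.1. Context of this Research*

The only earlier proof we know is that of NFC. It controls the hashed term weights with the concentration theorem of Dasgupta et al. (2010), which in turn rests on truncated moment generating functions and the FKG inequality. It controls the counters with the theorem of Cormode and Muthukrishnan (2005). A lemma carries the second estimate through the logarithm, and a perturbation argument merges the two errors.

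The merging step is delicate, because both errors come from the same hash function. As printed, it omits the random signs and applies a probability bound for one word to all words at once.

We do not estimate either error. Both are caused by collisions between words, and the prescribed dimension exceeds the square of the vocabulary size, so collisions are unlikely to occur at all. The underlying birthday bound is classical (Carter and Wegman, 1979; Fredman et al., 1984). Our observation is that it suffices for the whole result.

*1.2. Novelty and Contributions*

The main contribution is the first item below. Its proof is independent of the other two.

- We prove Proposition 1 of NFC, with its stated constants, in a few lines and without external results (Theorem A).
- We give an error bound that also applies when $m$ is smaller than the vocabulary (Proposition B).
- We show that the classification bound of NFC, their Proposition 2, is false as printed, and we prove a corrected version (Proposition D).

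*1.3. Practical Implications of this Research*

The dimension prescribed by NFC is larger than that of exact TF-IDF, so their guarantee does not certify any compression. Proposition B gives a condition on the stream under which a fixed dimension is enough.

*1.4. Organization of this paper*

Sections 2 and 3 fix the notation and recall the system. Section 4 states the results, section 5 discusses further related work, and section 6 concludes. Proofs are collected in the appendix.

## 2. PROBLEM STATEMENT AND BACKGROUND

We fix documents $d_1,\dots,d_t$, chosen independently of the hash functions. The set of words they contain is $\mathcal V\neq\emptyset$. Logarithms are natural.

*2.1. Text Representation*

Let $f(w)$ be the number of these documents that contain $w$. Every word of $\mathcal V$ occurs in some document, so

$$\|\mathbf f\|:=\sum_{w\in\mathcal V}f(w)\ \ge\ |\mathcal V|. \tag{1}$$

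Let $z_w\ge0$ be the term frequency of $w$ in $d_t$, either raw or normalized by the document length. The exact TF-IDF vector $\mathbf x_t\in\mathbb R^{\mathcal V}$ has coordinates

$$x_w=z_w\,\mathrm{IDF}(w),\qquad \mathrm{IDF}(w)=\log\big(t/f(w)\big). \tag{2}$$

*2.2. The Hashing Trick*

A random function $h$ sends words to $\{1,\dots,m\}$, and a function $\xi$ sends words to $\{\pm1\}$. They define a linear map $\mathbf H$ by

$$(\mathbf H\mathbf u)_k=\sum_{w:\,h(w)=k}\xi(w)\,u_w .$$

We call $h$ *universal* if $\Pr(h(v)=h(w))\le1/m$ for all $v\ne w$. The pairwise independent families used by NFC have this property. Hashing is *fully random* if all values of $h$ and $\xi$ are uniform and independent.

## 3. THE CLASHING SYSTEM

*3.1. Document Hashing*

At round $t$, Algorithm 3 of NFC holds in a counter $C_k$ the number of documents among $d_1,\dots,d_t$ that contain a word hashed to $k$. Its output is

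$$\phi(d_t)_k=\log(t/C_k)\sum_{w:\,h(w)=k}\xi(w)\,z_w , \tag{3}$$

where an empty bucket gives the coordinate $0$.

*3.2. Prediction and Learning*

A document is sent to its nearest prototype, with ties broken by a fixed rule. It is then annotated from the label statistics stored with that prototype. Prototypes start at $\mathbf 0$ and are updated by $\mathbf p\leftarrow(1-\lambda)\mathbf p+\lambda\phi(d)$. The coefficients $\lambda$ and the label statistics depend only on the true and predicted labels seen so far. In *Mode 1*, the prototypes are the class centroids.

## 4. THEORETICAL ANALYSIS

*4.1. Preservation of the TF-IDF Geometry*

The following theorem is our main result. Its last assertion is Proposition 1 of NFC, with their additional hypothesis on $\|\mathbf x_t\|_\infty$ removed.

**Theorem A.** *Let $h$ be universal and let $\xi$ be arbitrary. Let $\bar\epsilon\in(0,1)$, $\delta\in(0,0.1)$ and*

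$$m\ge\max\Big(588\,\|\mathbf f\|^4\,\bar\epsilon^{-2}\log(1/\delta),\ \big\lceil 7e\|\mathbf f\|^2/\bar\epsilon\big\rceil\Big). \tag{4}$$

*Then $\|\phi(d_t)\|_2=\|\mathbf x_t\|_2$ with probability at least $1-|\mathcal V|^2/(2m)>0.97$. In particular, with probability at least $(1-e^{-1})(1-3\delta)$,*

$$(1-\bar\epsilon)\|\mathbf x_t\|_2^2\le\|\phi(d_t)\|_2^2\le(1+\bar\epsilon^2)\|\mathbf x_t\|_2^2. \tag{5}$$

The proof uses only the second term of (4). It also applies unchanged if $C_k$ is read as $\sum_{w:h(w)=k}f(w)$, as in the prose of NFC.

The good event in the proof is that $h$ is injective on $\mathcal V$. On this event, $\mathbf H$ is an isometry, and $\phi(d_s)=\mathbf H\mathbf x_s$ at every round $s\le t$, where $\mathbf x_s$ uses the exact IDF of round $s$. Thus all distances and inner products are preserved simultaneously. By induction on the round, the hashed prototypes are the images of the exact ones, and the hashed and exact systems make identical predictions.

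When collisions do occur, the error can be bounded in mean.

**Proposition B.** *Let $h$ be universal. Let the signs be uniform, 4-wise independent and independent of $h$. Suppose $\mathbf x_t\ne\mathbf 0$ and put*

$$\kappa=\max_{w:\,x_w\neq0}\ \frac{\|\mathbf f\|}{f(w)\,\mathrm{IDF}(w)}.$$

*Then, for every $m\ge1$,*

$$E\,\Big|\,\|\phi(d_t)\|_2^2-\|\mathbf x_t\|_2^2\,\Big|\le\Big(\sqrt{2/m}+2\kappa/m\Big)\|\mathbf x_t\|_2^2. \tag{6}$$

By Markov's inequality, $m\ge\max(72/\epsilon^2,12\kappa/\epsilon)$ gives relative error at most $\epsilon$ with probability at least $2/3$.

For example, suppose that documents have on average $\ell$ distinct words, and that $\rho t\le f(w)\le t/2$ for each word of $d_t$. Then $\kappa\le\ell/(\rho\log2)$, whatever the length of the stream or the size of the vocabulary.

In general $\kappa\le\|\mathbf f\|/\log 2$, because $f\log(t/f)\ge f\log(1+1/f)\ge\log2$ for integers $1\le f<t$. Linear dependence on $\|\mathbf f\|$ is unavoidable in the worst case. Take $t=2$, two disjoint documents of $N$ distinct words each, and fully random hashing. A word of $d_2$ gets weight zero if it collides with a word of $d_1$, and its exact weight otherwise. Hence $E\|\phi(d_2)\|_2^2=(1-1/m)^N\|\mathbf x_2\|_2^2$, and the norm collapses when $m=o(N)$.

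*4.2. Effect on the Classification Performance*

NFC also bound the test error in terms of a margin. Like them, we consider here the TF representation and Mode 1. The $n_p\ge2$ exact prototypes $\mathbf p_j$ are then fixed, and the hashed system compares $\mathbf H\mathbf x$ with the vectors $\mathbf H\mathbf p_j$. We assume fully random hashing, as does the theorem of Dasgupta et al. on which NFC rely.

The *margin* of a test vector is the gap between its two smallest squared distances to prototypes. Let $\delta_\eta$ be the fraction of test vectors with margin below $\eta>0$. Given $D>0$ and $\bar\delta\in(0,0.1)$, take

$$\bar\eta=\frac{\eta}{D^2},\qquad m\ge\frac{48}{\bar\eta^{2}}\log\frac{3n_p}{\bar\delta},\qquad c=\frac{32}{\bar\eta}\,\log\frac{3n_p}{\bar\delta}\,\log^2\frac{3mn_p}{\bar\delta}. \tag{7}$$

Proposition 2 of NFC assumes that the test vectors lie in a ball of diameter $D$ and satisfy $\|\mathbf x\|_\infty\le1/\sqrt c$. It concludes that the hashed error $\Pr(\mathrm{Err})$ and the exact error $\Pr(\overline{\mathrm{Err}})$ obey

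$$\Pr(\mathrm{Err})\le\Pr(\overline{\mathrm{Err}})+(1-\delta_\eta)\bar\delta+\delta_\eta. \tag{8}$$

*A counterexample.* Let $\mathbf p_1$, $\mathbf p_2$ and $\mathbf x$ be the length-normalized TF vectors of disjoint documents with $3$, $2$ and $N$ words, none repeated. Give $\mathbf x$ the label of $\mathbf p_1$. It is classified correctly with margin $\eta=1/6$. Take $D=1$, $m=\lceil1728\log(6/\bar\delta)\rceil$ and $N\ge\max(72,c)$. The hypotheses hold, and (8) claims $\Pr(\mathrm{Err})\le\bar\delta$.

With probability $1/(2m)$, the two words of $\mathbf p_2$ cancel and $\mathbf H\mathbf p_2=\mathbf 0$. Independently, $\|\mathbf H\mathbf x\|_2<1/6$ with probability at least $1/2$, since $E\|\mathbf H\mathbf x\|_2^2=1/N$. Three signed coordinate vectors cannot cancel, so $\|\mathbf H\mathbf p_1\|_2\ge1/3$ always. Thus the wrong prototype is nearer with probability at least $1/(4m)$. This exceeds $\bar\delta$ for $\bar\delta=10^{-6}$.

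The remedy is to place the hypotheses on the differences $\mathbf x-\mathbf p_j$. We use the following form of the bound of Dasgupta et al. (2010), for which the appendix gives a short martingale proof.

**Lemma C.** *Let hashing be fully random, $\epsilon\in(0,1/2]$ and $\delta\in(0,0.1)$. Write $L=\log(1/\delta)$ and $\Lambda=\log(m/\delta)$. If $m\ge12L/\epsilon^2$, $\|\mathbf u\|_2\le1$ and $\|\mathbf u\|_\infty^2\le\epsilon/(16L\Lambda^2)$, then*

$$\Pr\Big(\big|\,\|\mathbf H\mathbf u\|_2^2-\|\mathbf u\|_2^2\,\big|\ge\epsilon\Big)\le3\delta .$$

**Proposition D.** *With the parameters (7), suppose that $\|\mathbf x-\mathbf p_j\|_2\le D$ and $\|\mathbf x-\mathbf p_j\|_\infty\le D/\sqrt c$ for every test vector $\mathbf x$ and every $j$. Then (8) holds.*

## 5. ADDITIONAL RELATED WORK

*Perfect Hashing.* Injectivity into a table of quadratic size is a building block of the dictionary of Fredman et al. (1984). Clarkson and Woodruff (2013) use it in dimensionality reduction, to preserve the heavy coordinates of a subspace exactly. Theorem A applies the same idea to the whole vocabulary, where it also makes the IDF counters exact.

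*Feature Hashing and Sketches.* Freksen et al. (2018) determined the tight asymptotic tradeoffs for the linear map $\mathbf H$. Their results concern a fixed input vector, whereas the weights in (3) depend on $h$. Proposition B combines the first moment calculation of Cormode and Muthukrishnan (2005) with the second moment calculation of Thorup and Zhang (2012). The dependence on $h$ is harmless there because collisions can only decrease the weights.

*Martingale Methods.* Li (2024) analyzes sub-Gaussian random projections by revealing one coordinate at a time and stopping when the squared norm first deviates. We borrow this device for Lemma C and add a stopping rule on the largest bucket.

## 6. CONCLUSIONS

*Contributions.* The TF-IDF guarantee for clashing follows from the birthday bound, and at the stated dimension it holds with no distortion. The classification bound holds once its hypotheses are placed on the differences between documents and prototypes.

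*Practical Implications and Future Work.* For fixed accuracy and confidence, a dimension of order $\kappa$ suffices to preserve a TF-IDF norm. Rare words make $\kappa$ large, so it would be useful to obtain sharper bounds for streams with power-law word frequencies.

## APPENDIX (PROOFS)

*Proof.* (Theorem A). By a union bound over pairs of words, followed by (1) and (4),

$$\Pr(h\text{ is not injective on }\mathcal V)\le\frac{|\mathcal V|^2}{2m}\le\frac{\|\mathbf f\|^2}{2m}\le\frac{\bar\epsilon}{14e}<0.03 .$$

If $h$ is injective on $\mathcal V$, each word $w$ is alone in its bucket, so $C_{h(w)}=f(w)$. By (2) and (3), $\phi(d_t)_{h(w)}=\xi(w)x_w$ for every $w\in\mathcal V$, and all other coordinates vanish. Hence $\|\phi(d_t)\|_2=\|\mathbf x_t\|_2$. This implies (5), and $0.97>(1-e^{-1})(1-3\delta)$. □

*Proof.* (Proposition B). Put $y_w=z_w\log(t/C_{h(w)})$. Then $\phi(d_t)=\mathbf H\mathbf y$, and $\mathbf y$ depends on $h$ but not on $\xi$. Since $f(w)\le C_{h(w)}\le t$, we have $0\le y_w\le x_w$. Let $I_{vw}$ be the indicator of $h(v)=h(w)$.

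The excess $C_{h(w)}-f(w)$ is at most $\sum_{v\ne w}f(v)I_{vw}$, whose mean is at most $\|\mathbf f\|/m$. For $x_w\neq0$, the inequality $\log r\le r-1$ gives

$$E(x_w-y_w)=z_w\,E\log\frac{C_{h(w)}}{f(w)}\le\frac{z_w\|\mathbf f\|}{m f(w)}\le\frac{\kappa}{m}\,x_w .$$

As $0\le x_w^2-y_w^2\le2x_w(x_w-y_w)$ for all $w$, it follows that

$$E\,\big|\,\|\mathbf x_t\|_2^2-\|\mathbf y\|_2^2\,\big|\le(2\kappa/m)\|\mathbf x_t\|_2^2. \tag{9}$$

Next, order the words and let

$$Z=\|\mathbf H\mathbf y\|_2^2-\|\mathbf y\|_2^2=2\sum_{v<w}I_{vw}\,\xi(v)\xi(w)\,y_vy_w .$$

Given $h$, the products $\xi(v)\xi(w)$ are orthonormal. Therefore

$$EZ^2=4\sum_{v<w}E\big(I_{vw}y_v^2y_w^2\big)\le\frac4m\sum_{v<w}x_v^2x_w^2\le\frac2m\|\mathbf x_t\|_2^4 .$$

Adding $E|Z|\le\sqrt{EZ^2}$ to (9) gives (6). □

*Proof.* (Lemma C). We use the inequality of Freedman (1975). Suppose a martingale starts at $0$, its increments are bounded in absolute value by $b$, and its conditional variances sum to at most $v$. Then its absolute value ever reaches $a>0$ with probability at most $2\exp\big(-a^2/(2v+2ab/3)\big)$.

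Number the words and reveal the pairs $(h(j),\xi(j))$ in order. Define

$$\mathbf S_j=\sum_{i\le j}\xi(i)u_i\mathbf e_{h(i)},\qquad s_j=\sum_{i\le j}u_i^2,\qquad M_j=\|\mathbf S_j\|_2^2-s_j .$$

The last value of $M$ is $\|\mathbf H\mathbf u\|_2^2-\|\mathbf u\|_2^2$. Put $B=\Lambda\sqrt{\epsilon/L}$, so that $B\|\mathbf u\|_\infty\le\epsilon/(4L)$.

Each coordinate of $\mathbf S_j$ is a martingale with $b=\|\mathbf u\|_\infty$ and $v=1/m$. Here $2v+2Bb/3\le\epsilon/(3L)$. Since $\Lambda\ge1$,

$$\Pr\Big(\max_j\|\mathbf S_j\|_\infty\ge B\Big)\le2m\,e^{-3\Lambda^2}\le 2m(\delta/m)^3\le\delta. \tag{10}$$

The sequence $M_j$ is a martingale with increments $2\xi(j)u_j(\mathbf S_{j-1})_{h(j)}$. Stop it as soon as $|M_j|\ge\epsilon$ or $\|\mathbf S_j\|_\infty\ge B$. The stopped increments are bounded by $2B\|\mathbf u\|_\infty\le\epsilon/(2L)$. Up to the stopping time, the $j$-th conditional variance is $4u_j^2\|\mathbf S_{j-1}\|_2^2/m$. These variances sum to at most

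$$\frac4m\sum_ju_j^2(s_{j-1}+\epsilon)\le\frac4m\Big(\frac12+\epsilon\Big)\le\frac{\epsilon^2}{3L}.$$

By Freedman's inequality, the stopped martingale reaches $\epsilon$ in absolute value with probability at most $2e^{-L}=2\delta$. Outside this event and the event in (10), stopping never occurs, so the last value of $|M|$ is below $\epsilon$. □

*Proof.* (Proposition D). Let $\mathbf x$ be a test vector with margin at least $\eta$. Then $\eta\le D^2$, so $\epsilon:=\bar\eta/2\le1/2$. Apply Lemma C with $\delta=\bar\delta/(3n_p)$ to each vector $(\mathbf x-\mathbf p_j)/D$. With probability at least $1-\bar\delta$, all $n_p$ squared distances change by less than $\epsilon D^2=\eta/2$, and the nearest prototype is unchanged.

The remaining test vectors form a fraction $\delta_\eta$ of the test set. Hence the expected fraction of changed predictions is at most $(1-\delta_\eta)\bar\delta+\delta_\eta$, which gives (8). □
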